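\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\D}{{\cal D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Efficient curve fitting from finitely many sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-iterative fitting algorithms compress the data into a fixed list of
sums. We determine when such a compression is compatible with the
Kanatani-Cramer-Rao bound, allowing arbitrary smooth summands and
arbitrary regular estimates. For analytic families of curves or
surfaces closed under translations and dilations there is a dichotomy:
either a bounded number of moments suffices, or $n$ points require at
least $n-k$ sums, where $k$ is the number of parameters. The first case
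occurs exactly when the complexified surfaces are algebraic, smooth and
nowhere isotropic. Among linear families this leaves only hyperplanes,
spheres and round cylinders. Ellipses, cones, tori, homographies and
fundamental matrices all fall into the second case. We also prove, for
invariant families, a conjecture of Chernov, Lesort and Sim\'anyi. For
ellipses we construct a non-iterative fit whose loss of efficiency is
exponentially small in the number of sums, and we show that every fixed
list of analytic sums has worst-case efficiency zero.
\end{abstract}

\section{Introduction}

Fast algorithms for fitting a curve $P(x,y;\Theta)=0$ to observed
points $\x_1,\ldots,\x_n$ usually work in two stages. First one
accumulates the sums
\begin{equation}
  T=\sum_{i=1}^n\varphi(\x_i),\qquad
  \varphi=(\varphi_1,\ldots,\varphi_m),
  \label{T}
\end{equation}
of several functions chosen in advance, which we call {\em features}.
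Then the points are discarded, and the vector
$\Theta=(\theta_1,\ldots,\theta_k)$ is estimated by some function
$\hat\Theta=g(T)$. Typically the features are monomials, so $T$ is a
list of moments. The simple algebraic fit, the fits of Taubin
\cite{Ta} and Fitzgibbon et al.\ \cite{FPF}, hyper least squares
\cite{KR}, and adjusted least squares \cite{UM,GMSS} are all of this
type. So are the eight-point algorithm \cite{Ha} and the direct linear
transformation in computer vision.

We ask when such an algorithm can be statistically efficient, if one is
free to invent any features and any function $g$.

Our setting is the functional model of Kanatani \cite{Ka} and of
Chernov and Lesort \cite{CL}. We observe
$\x_i=\bar\x_i+\sigma{\bf e}_i$, where the $\bar\x_i$ are fixed unknown
points of the true curve and the ${\bf e}_i$ are independent standard
normal vectors. The number $n$ is fixed and $\sigma\to0$. Estimates must
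satisfy the {\em precision assumption} of \cite{CL}: on noiseless data
they return the true parameter. The covariance matrix of such an
estimate is, to the leading order, at least $\sigma^2B^{-1}$, where
\begin{equation}
  B=\sum_{i=1}^n
  \frac{\nabla_\Theta P(\bar\x_i;\Theta)\,
        \nabla_\Theta P(\bar\x_i;\Theta)^T}
       {\|\nabla_\x P(\bar\x_i;\Theta)\|^2}.
  \label{B}
\end{equation}
This is the Kanatani-Cramer-Rao (KCR) bound. An estimate that attains it
is called {\em efficient}.

Chernov and Lesort proved that minimizing
$\sum w(\x_i;\Theta)P(\x_i;\Theta)^2$ is efficient exactly when $w$ is
proportional to $\|\nabla_\x P\|^{-2}$ on the curve. For circles this
weight is constant, so a few moments suffice. One can even cancel the
essential bias without iterations \cite{AC1}. For ellipses, the known
efficient methods \cite{Ka,AC2} go back to the data once a preliminary
estimate is available.

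The closest earlier work is by Chernov, Lesort and Sim\'anyi
\cite{CLS}. They asked when the objective function of an efficient
weighted fit can be evaluated from a bounded number of statistics. They
conjectured that this happens only if the weight separates,
$w=\sum_jC_j(\Theta)D_j(\x)$, and adopted the latter as a definition.
By the Nullstellensatz they showed that the weight separates if the
system
\begin{equation}
  P=0,\qquad \sum_j(\partial P/\partial x_j)^2=0
  \label{iso}
\end{equation}
has no complex solutions, which holds for lines and circles and fails
for other conics. Their argument for the converse continues the $D_j$
analytically to a solution of (\ref{iso}), and so requires them to be
regular there. Some further hypothesis is indeed needed. For the
ellipses $x^2+2y^2=\theta$ the system has solutions, yet the efficient
weight $1/(x^2+4y^2)$ does not involve $\theta$ at all. Estimates other
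than weighted algebraic fits were not considered in \cite{CLS}.

In this paper we answer the question for every analytic family that is
closed under translations and dilations, in any dimension and
codimension. No assumption is made on the form of the estimate or on the
complex behavior of the features, and the family need not be algebraic
to begin with. Section~2 gives a necessary and sufficient condition and
proves the conjecture of \cite{CLS} for such families. Section~3
classifies the linear families satisfying the condition and tests the
standard nonlinear ones. Section~4 measures, for ellipses, how much
efficiency a given number of sums can buy.

The results are in the spirit of the Pitman-Koopman-Darmois theorem on
sufficient statistics \cite{BP}. However, efficiency constrains the
features only along the true curve, which moves with $\Theta$, so a
different argument is needed. We stress that the features in (\ref{T})
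are fixed. Reweighting and recursive schemes, whose summands depend on a
current estimate, escape our lower bounds.

\section{Efficiency of fits based on sums}

Let $\Theta$ range over an open subset of $\R^k$, and let
$M_\Theta\subset\R^d$ be a connected real analytic submanifold of
codimension $c$, $0<c<d$. (For a hyperbola we take one branch, for a
cone one nappe without the vertex.) Near each of its points, the set
$\{(\x,\Theta):\x\in M_\Theta\}$ is assumed to be given by $c$ analytic
equations $P(\x;\Theta)=0$ whose Jacobian $J=\nabla_\x P$ has rank $c$.
Put
\[
  N=J^T(JJ^T)^{-1}J,\qquad S=-J^T(JJ^T)^{-1}\nabla_\Theta P .
\]
Thus $N$ is the orthogonal projector onto the normal space, and
$S\,\delta\Theta$ is the normal displacement caused by a change
$\delta\Theta$. We exclude redundant parameters: if $S\,\delta\Theta=0$
on all of $M_\Theta$, then $\delta\Theta=0$.
\medskip

\noindent{\bf Invariance assumption}. For each $\Theta$ and all
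$(\lambda,{\bf v})$ near $(1,0)$ we have
$\lambda M_\Theta+{\bf v}=M_{\Theta'}$, where $\Theta'$ is a smooth
function of $(\lambda,{\bf v})$ equal to $\Theta$ at $(1,0)$.
\medskip

This says that the model has no preferred origin or unit of length. Only
small transformations are involved, so the assumption survives any
restriction to an open set of parameters. Differentiating with respect
to ${\bf v}$ gives a $k\times d$ matrix $K=K(\Theta)$ with
\begin{equation}
  SK=N\quad\mbox{on }M_\Theta .
  \label{SK}
\end{equation}

A {\em configuration} is a set of $n$ distinct points
$\bar\x_i\in M_\Theta$. We write $N_i,S_i$ for the values of $N,S$ at
$\bar\x_i$, and we put $B=\sum S_i^TS_i$, which agrees with (\ref{B}).
The configuration is {\em nondegenerate} if $B$ is invertible.

Let the features be $C^\infty$ functions on an open set
$\Omega\subset\R^d$. A {\em $\varphi$-fit} at a configuration in
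$\Omega$ is an estimate $g(T)$, with $g$ differentiable near the
noiseless value of $T$, that satisfies the precision assumption for all
nearby configurations and parameters. We let $g$ depend on $n$ and on
the configuration, which only strengthens the negative results.

The limit distribution of $(\hat\Theta-\Theta)/\sigma$ is normal, with
covariance matrix
\[
  \D=\sum A_iA_i^T,\qquad A_i=\nabla g\,\nabla\varphi(\bar\x_i).
\]
We recall the derivation of the KCR bound from \cite{CL}. Move each true
point by $S_i\,\delta\Theta$ plus an arbitrary tangent vector. The
precision assumption gives
\begin{equation}
  A_i=A_iN_i,\qquad \sum A_iS_i=I,
  \label{proper}
\end{equation}
and hence
\[
  \D-B^{-1}=\sum(A_i-B^{-1}S_i^T)(A_i-B^{-1}S_i^T)^T .
\]
So a $\varphi$-fit is efficient if and only if
\begin{equation}
  \nabla g\,\nabla\varphi(\bar\x_i)=B^{-1}S_i^T,\qquad i=1,\ldots,n.
  \label{eff}
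\end{equation}

The answer to our question is a property of a single manifold $M$. Let
$X\subset\C^d$ be its Zariski closure, that is, the common zero set of
all polynomials vanishing on $M$. It is irreducible, because $M$ is
connected and analytic.
\medskip

\noindent{\bf Condition (NI)} (no isotropic points). The variety $X$ is
smooth of dimension $d-c$, and the bilinear form $\sum u_jv_j$ is
nondegenerate on every tangent space of $X$.
\medskip

A transcendental manifold fails (NI). For a hypersurface defined by an
irreducible polynomial $P$, the condition says that (\ref{iso}) has no
complex solutions.
\medskip

\noindent{\bf Theorem 1 (Dichotomy)}. {\em Let the invariance assumption
hold.

{\rm (a)} Suppose $M_\Theta$ fails {\rm (NI)}. Let $\varphi$ be any $m$
smooth features on an open set $\Omega$ containing a point
$\x_0\in M_\Theta$, and let $m<n-k$. Then for all $\lambda$ near $1$,
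with finitely many exceptions, the manifold
$\x_0+\lambda(M_\Theta-\x_0)$ carries a nondegenerate configuration of
$n$ points in $\Omega$ at which no $\varphi$-fit is efficient.

{\rm (b)} Suppose every $M_\Theta$ satisfies {\rm (NI)}. Then each
parameter outside a closed nowhere dense set has a neighborhood in which
a fixed finite list of moments admits an efficient fit, for every $n$
and at every nondegenerate configuration.}
\medskip

In the plane, the real and imaginary parts of $\sum_j(x_j+{\rm i}y_j)^r$,
$r=1,\ldots,n$, determine $n$ distinct points smoothly. So in case (a)
the least number of sums lies between $n-k$ and $2n$, and the data can
hardly be compressed at all.

The main step is the following lemma. It turns arbitrary features into
polynomials by letting the manifold shrink to a point. The shrinking is
purely formal, and no small manifolds need belong to the family.
Extracting polynomials from a function space by dilation is an idea of
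de Boor and Ron \cite{dBR}; we apply it after restriction to $M$.
\medskip

\noindent{\bf Dilation lemma}. {\em Let $M$ be a connected analytic
manifold through the origin, $F\colon M\to\R^d$ an analytic map, and
$\varphi$ smooth near the origin. Suppose that for infinitely many
$\lambda>0$ some linear combination $\psi_\lambda$ of the features
satisfies $\nabla\psi_\lambda(\lambda\x)=F(\x)$ for $\x\in M$ near the
origin. Then $F$ coincides on $M$ with the gradient of a polynomial.}
\medskip

Its proof, and those of Lemmas 1--5 used below, are in the Appendix.

To prove part (a), put $M=M_\Theta$ and $\x_0=0$, and suppose that there
are infinitely many exceptional $\lambda$. For each of them Lemma~1
converts (\ref{eff}) into an identity $L\,\nabla\varphi=S^T$ on
$\lambda M\cap\Omega$, with a constant matrix $L$. By (\ref{SK}) we get
$K^TL\,\nabla\varphi=N$ there. The normal space of $\lambda M$ at
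$\lambda\x$ is that of $M$ at $\x$, so the dilation lemma applies to
each row of $N$. We obtain a polynomial map $\psi\colon\R^d\to\R^d$ with
$\nabla\psi=N$ on $M$. Its tangential derivatives vanish, so after
subtracting a constant we have
\begin{equation}
  \psi=0,\qquad \nabla\psi=N\qquad\mbox{on }M.
  \label{psi}
\end{equation}
By Lemma~2, the existence of such a map is equivalent to (NI). This is a
contradiction.

For part (b), Lemmas 2 and 3 provide, near each parameter in a dense
open set, a solution $\psi(\x;\Theta)$ of (\ref{psi}) of bounded degree
whose coefficients are analytic in $\Theta$. Consider
\[
  {\cal F}(\Theta)=\sum_{i=1}^n\|\psi(\x_i;\Theta)\|^2 ,
\]
which depends on the data through a fixed list of moments. On $M_\Theta$
we have $\nabla_\Theta\psi=-S$. So at a noiseless configuration
$\nabla_\Theta{\cal F}=0$, the Hessian in $\Theta$ is $2B$, and the
mixed derivative in $\Theta$ and $\x_i$ is $-2S_i^T$. By the implicit
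function theorem the local minimizer is a smooth function of the
moments. It is exact on noiseless data and satisfies (\ref{eff}). This
proves Theorem~1.

We now turn to the question of \cite{CLS}, where the statistics need not
be sums but must determine the whole objective function. Let
$G(\x;\Theta)$ be smooth in $\x\in\Omega$, with Hessian $2a(\Theta)N$ on
$M_\Theta\cap\Omega$, where $a(\Theta)\ne0$. This covers the squared
orthogonal distance, as well as $wP^2$ for every efficient weight $w$.
\medskip

\noindent{\bf Theorem 2 (Objective functions)}. {\em Let the invariance
assumption hold. Suppose that for some $n>\ell$ and all $\Theta$
\[
  \sum_{i=1}^nG(\x_i;\Theta)=f(z_1,\ldots,z_\ell;\Theta)
  \quad\mbox{on }\Omega^n,
\]
where the $z_j$ are differentiable functions of the whole sample and $f$
is differentiable in $z$. Then every $M_\Theta$ that meets $\Omega$
satisfies {\rm (NI)}.}
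\medskip

We begin with the classical rank argument \cite{BP}. For a fixed sample,
the vectors $(\nabla G(\x_i;\Theta))_{i\le n}$, as $\Theta$ varies, lie
in the span of the $\ell$ gradients $\nabla z_j$. If $\ell+1$ of the
fields $\nabla G(\cdot\,;\Theta)$ were linearly independent on $\Omega$,
they would be independent on some $\ell+1\le n$ points. Hence these
fields span a space of dimension at most $\ell$. Take the components of
a basis as features. Each $\partial G/\partial x_j$ is a combination of
them, and its gradient on $M_\Theta$ is the $j$th row of $2a(\Theta)N$.
The dilation lemma again gives (\ref{psi}), and Lemma~2 completes the
proof.

For irreducible polynomials $P$ of bounded degree, (NI) yields a
polynomial efficient weight of bounded degree \cite{CLS}, and such a
weight separates. Thus the conjecture of \cite{CLS} is true for
invariant families and differentiable statistics.

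\section{Families that admit efficient fits}

Algebraic fits are designed for {\em linear families}. Here $P$ ranges,
up to a factor, over an open subset of a finite-dimensional linear space
${\cal L}$ of real polynomials.
\medskip

\noindent{\bf Theorem 3 (Linear families)}. {\em Let ${\cal L}$ be
invariant under translations and dilations. All members of the family
satisfy {\rm (NI)} if and only if each of them lies in a hyperplane, a
sphere, or a round cylinder (the product of a sphere and a linear
subspace). In the plane, therefore, lines and circles are the only such
families that can be fitted efficiently from a bounded number of sums.}
\medskip

The listed surfaces satisfy (NI), since $\sum(\partial_jP)^2$ is a
nonzero constant on them. Conversely, invariance implies that ${\cal L}$
is closed under differentiation and is spanned by homogeneous
polynomials. In particular, $1\in{\cal L}$. Let $U$ be the space of
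vectors ${\bf b}$ with ${\bf b}\cdot\x\in{\cal L}$. If ${\bf v}\perp U$
and $\partial_{\bf v}P\ne0$ for a homogeneous $P\in{\cal L}$, then a
suitable derivative of $P$ is a linear form that does not vanish at
${\bf v}$, which is impossible. So the elements of ${\cal L}$ depend
only on the projection of $\x$ onto $U$. If $\dim U=1$, we get
hyperplanes. Otherwise we replace $\R^d$ by $U$, and it remains to
consider $d\ge2$ with ${\cal L}$ containing all affine functions.

Fix $P_0$ in the family. For small real $({\bf b},\beta)$ the polynomial
$P=P_0+{\bf b}\cdot\x+\beta$ is also in the family. Outside a proper
algebraic set of $({\bf b},\beta)$ it is irreducible over $\C$, by
Bertini's theorem on generic hyperplane sections of an irreducible
variety of dimension at least two \cite{Jo}, applied to the graph of
$P_0$. So (\ref{iso}) has no solutions for a real open set of
$({\bf b},\beta)$.

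On the other hand, the complex pairs $({\bf b},\beta)$ for which
(\ref{iso}) is solvable form the image of the map
\[
  (\x,{\bf v})\mapsto({\bf b},\beta),\qquad
  {\bf b}={\bf v}-\nabla P_0(\x),\quad
  \beta=-P_0(\x)-{\bf b}\cdot\x,
\]
defined for $\x,{\bf v}\in\C^d$ with ${\bf v}\cdot{\bf v}=0$. This image
is constructible and misses a real open set, so it lies in a proper
algebraic set. Hence the differential of the map is nowhere surjective.
Let $H$ be the Hessian of $P_0$ at $\x$, and let ${\bf v}\ne0$. Then
\[
  \delta{\bf b}=\delta{\bf v}-H\,\delta\x,\qquad
  \delta\beta+\x\cdot\delta{\bf b}=-{\bf v}\cdot\delta\x,
\]
where $\delta{\bf v}$ is subject only to ${\bf v}\cdot\delta{\bf v}=0$.
This linear map is surjective unless $H{\bf v}$ is parallel to
${\bf v}$. So every null vector is an eigenvector of $H$.

The null vectors $e_j+{\rm i}e_l$ and $e_j-{\rm i}e_l$, $j\ne l$, are
not orthogonal and $H$ is symmetric, so they have the same eigenvalue.
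It follows that $H=\mu(\x)I$. Finally,
$\partial_j\mu=\partial_l(\partial_j\partial_lP_0)=0$ for $l\ne j$. Thus
$P_0=\mu\|\x\|^2/2$ plus an affine function, and Theorem~3 is proved.
\medskip

For nonlinear families one checks (NI) directly. The following standard
models all satisfy the invariance assumption.

{\em Quadrics}. If $\sum A_jx_j^2=1$ has two distinct nonzero
coefficients, then (\ref{iso}) has a solution involving only those two
coordinates. For a paraboloid $x_d=\sum_{j<d}A_jx_j^2$ with $A_1\ne0$,
there is one with $x_1={\rm i}/2A_1$. A cone is singular at its vertex.
So the only irreducible quadrics that pass are spheres and round
cylinders. Cylinders with an unknown axis can be fitted efficiently from
moments, but cones cannot, nor can noncircular ellipses of known shape.

{\em Tori}. The surface $(x^2+y^2+z^2+R^2-r^2)^2=4R^2(x^2+y^2)$ is
singular at the complex points $x=y=0$, $z^2=r^2-R^2$, so it fails (NI).

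{\em Fundamental matrices}. For a matrix $F$ of rank two, the equation
$(x',y',1)F(x,y,1)^T=0$ defines an irreducible quadric in $\R^4$ with
indefinite quadratic part, unless the upper left $2\times2$ block of $F$
vanishes. So (NI) fails outside the affine case. No version of the
eight-point algorithm with a fixed list of sums is efficient.

{\em Homographies}. Here $M\subset\R^4$ is the graph of a projective
map. Rigid motions of the two images bring any non-affine map to the
form $(x,y)\mapsto(\alpha/x,\beta y/x)$. At $y=0$ the bilinear form on
the tangent plane is ${\rm diag}(1+\alpha^2/x^4,\,1+\beta^2/x^2)$, which
degenerates at $x={\rm i}\beta$. Again (NI) fails.

We know of no plane curve other than a line or a circle that satisfies
(NI), but we have not proved that none exists. Theorem~3 shows that such
curves cannot fill an invariant linear family.

\section{Ellipse fit}

Since exact efficiency is impossible for ellipses, we ask how close one
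can come. For semiaxes $a\ge b$ put
\[
  \kappa=a/b,\qquad q=\frac{\kappa-1}{\kappa+1}.
\]
The {\em efficiency} of a fit at a configuration is the largest $E$ with
$\D\le B^{-1}/E$. It does not depend on the parametrization. At each
nondegenerate configuration take the supremum of $E$ over all
$\varphi$-fits (zero if there are none). Let $E(\varphi,\kappa)$ be the
infimum of this number over all $n$ and all such configurations on
ellipses in $\Omega$ with axis ratio $\kappa$.
\medskip

\noindent{\bf Theorem 4 (Number of sums and efficiency)}. {\em

{\rm (a)} For every $p\ge1$ there is a non-iterative fit, based on
$12p+2$ polynomial features of degree at most $2p+2$, whose efficiency
at every nondegenerate configuration on every ellipse is at least
\begin{equation}
  \left(\frac{1-q^{2p}}{1+q^{2p}}\right)^2 .
  \label{up}
\end{equation}

{\rm (b)} If $\kappa>1$ and the features are polynomials of degree at
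most $D$, where $D\ge3$ is odd, then
\begin{equation}
  E(\varphi,\kappa)\le\frac{1-q^{D-1}}{1+q^D}.
  \label{low}
\end{equation}

{\rm (c)} If $\kappa>1$, then any $m$ real analytic features satisfy
\[
  E(\varphi,\kappa)\le1-q^{2m^2}\le\frac{4m^2}{\kappa+1}.
\]}

By (c), the worst-case efficiency of any fixed analytic features over
all ellipses is zero. By (a) and (b), the least possible loss $1-E$ with
moments of order $D$ is $q^{D+O(1)}$.

We first describe the fit in (a). Write the ellipse as
$P=(\x-{\bf c})^TH(\x-{\bf c})-1=0$. On it, $s=\|\nabla P\|^2$ ranges
from $s_-=4/a^2$ to $s_+=4/b^2$. As in Chebyshev acceleration of linear
solvers, define a polynomial $W$ of degree $p-1$ by
\[
  1-sW(s)=C_p\!\left(\frac{s_++s_--2s}{s_+-s_-}\right)\Big/\,
          C_p\!\left(\frac{s_++s_-}{s_+-s_-}\right),
\]
where $C_p$ is the Chebyshev polynomial. The right side is a rational
function of $s$, $s_++s_-$ and $(s_+-s_-)^2$, and it is smooth in
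$\Theta$ even at circles. Since $(s_++s_-)/(s_+-s_-)=(q+q^{-1})/2$, on
the ellipse we have
\begin{equation}
  |1-sW(s)|\le\eta:=\frac{2q^p}{1+q^{2p}}<1 .
  \label{eta}
\end{equation}

On the ellipse, $W(s)\,\partial P/\partial\theta_j$ is a trigonometric
polynomial of degree at most $2p$ in the eccentric anomaly. It is the
restriction of a unique harmonic polynomial $h_j(\x;\Theta)$ of degree
at most $2p$. Indeed, restriction is injective by the maximum principle,
and both spaces have dimension $4p+1$.

The algorithm computes the simple algebraic fit $\tilde\Theta$ from the
moments of order at most four. It then solves
\begin{equation}
  \sum_{i=1}^nP(\x_i;\Theta)\,h_j(\x_i;\tilde\Theta)=0,
  \qquad j=1,\ldots,5,
  \label{alg}
\end{equation}
which is a linear system for the coefficients of the conic. Neither step
needs the individual points. With $z=x+{\rm i}y$, both use only the sums
of $z^j\bar z^{\,l}$ with $\min(j,l)\le2$ and $j+l\le2p+2$. These amount
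to $12p+2$ real numbers besides $n$. Using harmonic polynomials is what
keeps this count linear in $p$.

The fit is exact on noiseless data, and the error of $\tilde\Theta$
enters (\ref{alg}) only at the second order. Put
$\gamma_i=s_iW(s_i)$ and $B_r=\sum\gamma_i^rS_i^TS_i$. Linearizing
(\ref{alg}) gives $\D=B_1^{-1}B_2B_1^{-1}$. We finish with the usual
proof of the Kantorovich inequality. Let $\tau=1-\eta^2$. By
(\ref{eta}), $\gamma_i^2\le2\gamma_i-\tau$, and so
\[
  \D\le2B_1^{-1}-\tau B_1^{-1}BB_1^{-1}
  =\tau^{-1}B^{-1}-\tau YBY,\qquad Y=B_1^{-1}-\tau^{-1}B^{-1}.
\]
Thus the efficiency is at least $\tau$, which equals (\ref{up}). This
proves (a). Table~1 gives some values.

\begin{center}
\begin{tabular}{||r||c|c|c|c||}
\hline\hline
$a/b$ & 14 sums & 26 sums & 50 sums & 98 sums\\
\hline\hline
1.5 & 0.852 & 0.993 & 0.999 & 0.999\\ \hline
2   & 0.640 & 0.951 & 0.999 & 0.999\\ \hline
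5   & 0.147 & 0.449 & 0.855 & 0.993\\ \hline
10  & 0.039 & 0.145 & 0.442 & 0.850\\ \hline\hline
\end{tabular}

\medskip
Table 1. The guaranteed efficiency (\ref{up}) for $p=1,2,4,8$, rounded
down.
\end{center}

For the lower bounds we use the points $t_i=2\pi i/n$ on translates and
dilates of the ellipse $\x(t)=(a\cos t,b\sin t)$. We look only at the
first coordinate $\xi$ of the center. Let $\alpha_i\in\R^2$ be the row
of $A_i$ corresponding to $\xi$. By (\ref{proper}) and (\ref{SK}),
\begin{equation}
  \alpha_i\perp\x'(t_i),\qquad \sum_i\alpha_i\cdot(1,0)=1,
  \label{al}
\end{equation}
and the efficiency is at most $(B^{-1})_{\xi\xi}/\sum\|\alpha_i\|^2$.
The numerator does not depend on the position or size of the ellipse.

If the features have degree at most $D$, then $\alpha_i=\alpha(t_i)$ for
a vector trigonometric polynomial $\alpha$ of degree at most $D-1$.
Lemma~4 bounds the above ratio by the right side of (\ref{low}) plus
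$o(1)$, as $n\to\infty$. This proves (b).

For (c), put $D=2m^2+1$ and fix $n>2D$. Lemma~5 provides ellipses
shrinking to a point such that every limit of a bounded sequence of
collections $(\alpha_i)$ is given by a trigonometric polynomial of
degree at most $D-1$. The relations (\ref{al}) pass to the limit. Along
unbounded sequences the efficiency tends to zero. So Lemma~4 applies
again, and letting $n\to\infty$ gives (\ref{low}) with this $D$. Part
(c) follows.
\medskip

We can now count the sums needed for efficiency $1-\varepsilon$ at axis
ratio $\kappa>1$. Put $\Lambda=\log(1/\varepsilon)/\log(1/q)$, which is
about $\frac12\kappa\log(1/\varepsilon)$ for elongated ellipses. By (a),
\[
  6\,\frac{\log(4/\varepsilon)}{\log(1/q)}+14
\]
sums are enough. Suppose the features are polynomials that span,
together with $1$, a translation invariant space, as in the usual
algebraic fits. That space is closed under differentiation, so their
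degree is at most $m$, and (b) gives $m\ge\Lambda$. In this class the
number of sums therefore has the exact order $1+\Lambda$ for
$\varepsilon\le1/2$. For arbitrary analytic features (c) gives
$m\ge\sqrt{\Lambda/2}$. We do not know whether the square root can be
removed.

\section*{Appendix}

We prove the dilation lemma and the five lemmas quoted above.
\medskip

\noindent{\em Proof of the dilation lemma}. Parametrize $M$ near the
origin by an analytic map $\x(t)$ with $\x(0)=0$. Let $\varphi_{j,r}$ be
the homogeneous part of degree $r$ in the Taylor series of $\varphi_j$.
The Taylor series of $(\nabla\varphi_j)(\lambda\x(t))$ in $t$ is
\[
  \Phi_j(t,\lambda)=\sum_{r\ge1}\lambda^{r-1}\nabla\varphi_{j,r}(\x(t)).
\]
Since $\x(0)=0$, the coefficient of each monomial in $t$ is a polynomial
in $\lambda$. So the identity of formal series
$\sum_jc_j\Phi_j(t,\lambda)=F(\x(t))$ is an infinite linear system for
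$c_1,\ldots,c_m$ with coefficients in $\R[\lambda]$.

This system is solvable over the field $\R(\lambda)$. Otherwise a finite
combination of its equations, with polynomial multipliers, would read
$0=Q(\lambda)$ for a nonzero polynomial $Q$. Real solutions could then
exist only at the finitely many roots of $Q$.

Clearing denominators, we find polynomials
$c_j(\lambda)=\sum_lc_{j,l}\lambda^l$, $0\le j\le m$, with $c_0\ne0$ and
\[
  \sum_{j=1}^mc_j(\lambda)\,\Phi_j(t,\lambda)=c_0(\lambda)\,F(\x(t)).
\]
Choose $l$ with $c_{0,l}\ne0$ and compare the coefficients of
$\lambda^l$. We get $F(\x(t))=\nabla\psi(\x(t))$ for the polynomial
\[
  \psi=\frac1{c_{0,l}}\sum_{j=1}^m\sum_{r=1}^{l+1}
  c_{j,\,l+1-r}\,\varphi_{j,r}.
\]
Both sides are analytic, so this formal identity holds near the origin,
and then on all of $M$. \hfill$\Box$
\medskip

\noindent{\bf Lemma 1}. {\em Let $m<n-k$. Suppose an efficient
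$\varphi$-fit exists at every nondegenerate configuration of $n$ points
in $M_\Theta\cap\Omega\neq\emptyset$. Then $L\,\nabla\varphi=S^T$ on
$M_\Theta\cap\Omega$ for some constant matrix $L$.}

{\em Proof}. Each row of $L$ must solve an infinite linear system in $m$
unknowns. Such a system is solvable if every $m+1$ of its equations are.
Any $m+1$ equations involve at most $m+1$ points. By analyticity and the
absence of redundant parameters, the kernels of $S(\x)$,
$\x\in M_\Theta\cap\Omega$, have trivial intersection. So adding at most
$k$ points makes $B$ invertible. Add further points to reach $n$. By
(\ref{eff}), the corresponding row of $B\,\nabla g$ solves the chosen
equations. \hfill$\Box$
\medskip

\noindent{\bf Lemma 2}. {\em A polynomial map $\psi$ satisfying
{\rm (\ref{psi})} exists if and only if $M$ satisfies {\rm (NI)}.}

{\em Proof}. Given $\psi$, put $Z=\nabla\psi$. The polynomial identities
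$\psi=0$, $Z=Z^T=Z^2$ and ${\rm tr}\,Z=c$ hold on $M$, hence on $X$. So
$Z$ has rank $c$ at every point of $X$. The Zariski tangent space of $X$
lies in $\ker Z$, and its dimension is at least $\dim X\ge d-c$.
Therefore $X$ is smooth of dimension $d-c$, with tangent space $\ker Z$.
The decomposition $\C^d=\ker Z\oplus{\rm im}\,Z$ is orthogonal, so the
form is nondegenerate on $\ker Z$.

Conversely, assume (NI) and let ${\cal I}$ be the ideal of $X$. Near any
point of $X$, choose $c$ elements of ${\cal I}$ whose Jacobian $J$ has
rank $c$. Then $JJ^T$ is invertible, and $J^T(JJ^T)^{-1}J$ does not
depend on the choice. This extends $N$ to a regular matrix function on
$X$ whose rows are conormal vectors. For a smooth affine variety,
$f\mapsto df$ identifies ${\cal I}/{\cal I}^2$ with the regular sections
of the conormal bundle \cite[II.8.17]{Hs}. So each row of $N$ is the
gradient of an element of ${\cal I}$. Taking real parts gives $\psi$.
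\hfill$\Box$
\medskip

\noindent{\bf Lemma 3}. {\em Suppose {\rm (\ref{psi})} has a polynomial
solution for every $\Theta$. Then every open set of parameters contains
an open subset on which there is a solution of bounded degree with
coefficients analytic in $\Theta$.}

{\em Proof}. For $\Theta$ in a small ball, parametrize a piece of
$M_\Theta$ by a map analytic in all its variables. It is enough to
satisfy (\ref{psi}) on that piece. For $\psi$ of degree at most $D$,
this is an infinite linear system with entries analytic in $\Theta$. Let
$r_D$ and $r_D^+$ be the maximal ranks, over the ball, of its matrix and
its augmented matrix.

If $r_D^+>r_D$, the system is solvable only on the zero set of a nonzero
analytic minor. By Baire's theorem this cannot happen for all $D$. So
$r_D^+=r_D$ for some $D$. Wherever a chosen nonzero minor of order $r_D$
of the matrix does not vanish, its rows imply all the other equations,
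and Cramer's rule gives an analytic solution. \hfill$\Box$
\medskip

\noindent{\bf Lemma 4}. {\em Let $\kappa>1$, let $D\ge3$ be odd, and let
$n>2D$. Suppose $\alpha_i=\alpha(t_i)$ satisfy {\rm (\ref{al})}, where
$\alpha$ is a vector trigonometric polynomial of degree at most $D-1$.
Then, uniformly in $\alpha$ as $n\to\infty$,}
\[
  \frac{(B^{-1})_{\xi\xi}}{\sum\|\alpha_i\|^2}
  \le\frac{1-q^{D-1}}{1+q^D}+o(1).
\]

{\em Proof}. The trigonometric polynomial $\alpha\cdot\x'$ has degree at
most $D$ and more than $2D$ zeros, so it vanishes. Hence
$\alpha=h\,(a^{-1}\cos t,\,b^{-1}\sin t)$, where $h=\alpha\cdot\x$ is a
trigonometric polynomial. Since $h\cos t$ has degree at most $D-1$, the
degree of $h$ is at most $D-2$.

Put $\omega(t)=|1-qe^{2{\rm i}t}|^2$, so that
$b^2\cos^2t+a^2\sin^2t=(a+b)^2\omega/4$. Let $\la\cdot\ra$ denote the
average over a period. For trigonometric polynomials of degree less than
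$n$ it equals the average over the $t_i$. So (\ref{al}) gives
\[
  n\sum\|\alpha_i\|^2=\frac{(a+b)^2}{4b^2}\,
  \frac{\la h^2\omega\ra}{\la h\cos t\ra^2}.
\]
On the ellipse, $\partial P/\partial\xi$ is proportional to $\cos t$.
The derivatives in the other center coordinate and in the entries of $H$
span $\sin t$, $1$, $\cos2t$, $\sin2t$. These four functions are
orthogonal to $\cos t$ with the weight $1/\omega$. Therefore
\[
  n(B^{-1})_{\xi\xi}\to\frac{(a+b)^2}{4b^2}\,
  \frac1{\la\cos^2t/\omega\ra}.
\]

Let $\zeta=q^{(D-1)/2}(1+q)/(1+q^D)$. Then $\cos t-\zeta\cos Dt$
vanishes at the four zeros $e^{{\rm i}t}=\pm q^{\pm1/2}$ of $\omega$. So
\[
  \cos t=\omega h_0+\zeta\cos Dt
\]
with $h_0$ of degree $D-2$. Both $h$ and $h_0$ are orthogonal to
$\cos Dt$. By the Cauchy-Schwarz inequality,
\[
  \frac{\la h\cos t\ra^2}{\la h^2\omega\ra}
  \le\la h_0^2\omega\ra=\la h_0\cos t\ra
  =\la\cos^2t/\omega\ra-\zeta\la\cos t\cos Dt/\omega\ra .
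\]
The Poisson kernel gives $\la\cos2jt/\omega\ra=q^j/(1-q^2)$ for
$j\ge0$. So the last expression equals
$(1-\zeta q^{(D-1)/2})\la\cos^2t/\omega\ra$, and
$1-\zeta q^{(D-1)/2}=(1-q^{D-1})/(1+q^D)$. \hfill$\Box$
\medskip

\noindent{\bf Lemma 5}. {\em Let $\varphi$ be $m$ analytic features on a
disc, let ${\cal U}$ be the span of their first partial derivatives, and
let $n>4m^2$. There are $\y_0$ and $t_0$ such that the ellipses
\[
  \x_\lambda(t)=\y_0+\lambda(\x(t)-\x(t_0)),\qquad\lambda\to0^+,
\]
have the following property. If $u_\lambda\in{\cal U}$ and the values
$u_\lambda(\x_\lambda(t_i))$ converge along a sequence of $\lambda$,
then their limits are the values at $t_i$ of a trigonometric polynomial
of degree at most $2m^2$.}

{\em Proof}. Let $r\le2m$ be the largest dimension of the restriction of
${\cal U}$ to an ellipse $\y+\lambda\x(t)$, $\lambda>0$, inside the
disc. The case $r=0$ is trivial. Otherwise choose
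$u_1,\ldots,u_r\in{\cal U}$ that are independent on such an ellipse
$\y_1+\lambda_1\x(t)$. They are analytic, so their Wronskian in $t$ is
nonzero at some $t_0$. Put $\y_0=\y_1+\lambda_1\x(t_0)$ and
$f_j(t)=u_j(\x_\lambda(t))$.

Since $\x_\lambda(t_0)=\y_0$, the derivative $f_j^{(l)}(t_0)$ is a
polynomial in $\lambda$ of degree at most $l$. So the Wronskian of the
$f_j$ at $t_0$ is a polynomial of degree at most $\nu=r(r-1)/2\le2m^2$.
It is nonzero at $\lambda_1$. Hence for small $\lambda$ its absolute
value is at least a constant times $\lambda^\nu$. In particular the
$f_j$ are independent, and by the maximality of $r$ they span the
restriction of ${\cal U}$ to $\x_\lambda$.

Let $f=\sum c_jf_j$. Below, $\|\cdot\|$ is the $C^r$ norm in $t$, and
the constants $C$ do not depend on $f$ or $\lambda$. Cramer's rule gives
$\max|c_j|\le C\lambda^{-\nu}\|f\|$. Let $f^*$ be obtained from $f$ by
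replacing each $u_j$ with its Taylor polynomial of degree $\nu$ at
$\y_0$. Then $f^*$ is a trigonometric polynomial of degree at most
$\nu$, and
\[
  \|f-f^*\|\le C\lambda^{\nu+1}\max|c_j|\le C\lambda\|f\| .
\]
Since $n>2\nu$, we also have $\|f^*\|\le C\max|f^*(t_i)|$. For small
$\lambda$ the two bounds give $\|f\|\le C\max|f(t_i)|$. So if the values
$f(t_i)$ converge, then $f-f^*\to0$, and $f^*$ converges to the required
trigonometric polynomial. \hfill$\Box$

\end{document}
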